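# Limits of sparse estimation in over-specified Markov regime-switching vector auto-regressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what superfluous regimes cost in the estimation of auto-regressive coefficients. The setting is the stationary first-order Gaussian model with a switching intercept, bounded parameters, boundedly many nonzero coefficients per equation, and transition probabilities bounded away from zero. Suppose that there are at most $M$ regimes, $M_0$ of which are well separated, and let $R=\lfloor M/M_0\rfloor$. For dimension $d\ge2$ with $\log d\le n^{1/3}$, the minimax entrywise error and the smallest signal that permits support recovery are both of order $(\log d/n)^{1/(2R)}$. The parametric rate therefore survives exactly when $M<2M_0$.

At a given univariate model with $M_0$ regimes, and for $R\ge2$, the cost also depends on the auto-regressive root. The shortest uniformly valid confidence interval has length of order $n^{-1/(2R)}$ for nonzero roots of modulus at most $1/12$. For roots sufficiently near the unit circle, we prove lower and upper bounds in which $R$ is replaced by $\lfloor\sqrt R\rfloor$ and $\sqrt{2R}$. For $R=3$, the order changes from $n^{-1/6}$ to $n^{-1/4}$ as the root crosses $1/2$. The lower bounds also apply when coefficients and covariances are allowed to switch.

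**Keywords:** minimax rate, Markov cubature, multivariate time series, support recovery.

## 1 Introduction

Markov regime-switching vector auto-regressive (MSVAR) models describe a series $\mathbf Y_t\in\mathbb R^d$ whose dynamics are selected by a latent finite Markov chain $S_t$ (Hamilton, 1989; Krolzig, 1997). In macroeconomic applications, the regimes are read as phases of the business cycle, and the nonzero auto-regressive (AR) coefficients as lagged effects of one indicator on another. Penalized estimators make the second reading possible when $d$ is large (Monbet and Ailliot, 2017; Li et al., 2022). The number of regimes, however, is rarely known.

Chavez-Martinez et al. (2023) give two guarantees for penalized likelihood. With the correct number of regimes, a local maximizer is $\sqrt n$-consistent and sparse (their Theorem 1). With too many regimes, the predictive density remains consistent (their Theorem 2), which supports a generous choice of that number. We ask how much of the first guarantee can hold uniformly in the setting of the second, for any estimator, and with $d$ growing.

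Slow rates are familiar for the parameters of a component that has been split, both in mixtures (Heinrich and Kahn, 2018) and in switching models (Kasahara and Shimotsu, 2018; Pham et al., 2026). The results closest to ours concern the common variance of a Gaussian mixture with $k$ components. Wu and Yang (2020) obtain the minimax rate $n^{-1/(2k)}$, and the upper bound $n^{-1/(2(k-k_0+1))}$ when there are $k_0$ separated clusters. The preprint arXiv:2612.46005 shows that the smallest cluster governs the recovery of a common covariance. In these static problems there is no AR coefficient, and if one is added while the regimes stay independent over time, the Yule–Walker equations identify it from second moments. For dependent regimes, Carrasco et al. (2014, Supplement, Section D.4) study when their test for switching loses power in an auto-regression, and Bi et al. (2026) show that a hidden Gaussian driver is hardest to detect when it shares the AR root. To our knowledge, the resulting rates for the AR coefficients have not been determined.

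In this work, we find the exact minimax rate for estimation and support recovery in the sparse switching-intercept model. It is governed by the ratio $R=\lfloor M/M_0\rfloor$, rather than by the excess $M-M_0$. We then establish a phenomenon with no static counterpart. Transition probabilities must be nonnegative, and this limits how well a few regimes can imitate a persistent Gaussian process. Near the unit circle, at a univariate model with $M_0$ regimes, the effect is to replace $R$ by a quantity of order $\sqrt R$.

Several of our tools come from earlier work. The use of Gauss quadrature for lower bounds, and of squared annihilating polynomials for upper bounds, follows Wu and Yang (2020) and Lindsay (1989). Finite chains that imitate an auto-regression go back to Tauchen and Hussey (1991) and Rouwenhorst (1995). Filipović et al. (2020) study chains that match moments, and observe that fourth moments of increments obstruct them in continuous time. Our rank argument combines the low-rank structure of hidden Markov models (Hsu et al., 2012) with the classical count of cubature nodes (Stroud, 1971).

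Section 2 defines the models. Section 3 gives the minimax rate, and Section 4 the dependence on persistence. All proofs are in the Supplement that follows the references.

## 2 Sparse regime-switching auto-regressives with an unknown number of regimes

We observe $\mathbf Y_1,\dots,\mathbf Y_n$ from the stationary solution of

$$
\mathbf Y_t=\nu^{(S_t)}+A^{(S_t)}\mathbf Y_{t-1}+\varepsilon_t, \tag{1}
$$

where, given the chain, the $\varepsilon_t$ are independent $\mathcal N(0,\Sigma^{(S_t)})$. The law of the sample under the parameter $\theta$ is $P_\theta^n$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|$ for the largest absolute row sum.

**Parameter space:** Fix integers $M\ge M_0\ge1$ and a constant $H\ge2$. Let $\Theta$ be the set of models (1) with at most $M$ regimes that satisfy the following.

**Assumption 1.** The matrices $A^{(j)}=A$ and $\Sigma^{(j)}=\Sigma$ do not depend on the regime. Each row of $A$ has at most $H$ nonzero entries, and $\|A\|\le1-1/H$. The quantities $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $|\nu^{(j)}|$ are at most $H$.

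**Assumption 2.** Every transition probability is at least $1/H$.

**Assumption 3.** There are $M_0$ regimes whose intercepts are pairwise at least $1/H$ apart in $|\cdot|$.

Thus $M_0$ counts the regimes that are clearly present, and $M$ those that the analyst is prepared to allow. Assumption 3 is void when $M_0=1$. Throughout, $R=\lfloor M/M_0\rfloor$.

**Sparsity:** Let $\Theta(\beta)\subset\Theta$ consist of the models in which every nonzero entry of $A$ has modulus at least $\beta$.

The class $\Theta$ is contained in the general MSVAR family of any AR-order. Our lower bounds therefore constrain every procedure designed for that family. Our upper bounds are for $\Theta$ only.

## 3 Minimax estimation and support recovery

**Theorem 1.** *Let $d\ge2$, $\psi=(\log d/n)^{1/(2R)}$, and $H\ge H_0(M)$.*

*(i) There is $c=c(M)>0$ such that, whenever $\log d\le n$, every estimator $\widehat A$ satisfies*

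$$
\sup_{\theta\in\Theta}P_\theta^n\big(|\widehat A-A|\ge c\psi\big)\ge 1/7 .
$$

*Moreover, every estimator of the support of $A$ errs with probability at least $1/7$ at some $\theta\in\Theta(c\psi)$.*

*(ii) For $\alpha\in(0,1)$ there are $C$ and $n_0$, depending only on $(M,H,\alpha)$, with the following property. If $n\ge n_0$ and $\log d\le n^{1/3}$, some estimator satisfies*

$$
\sup_{\theta\in\Theta}P_\theta^n\big(|\widehat A-A|>C\psi\big)\le\alpha .
$$

*Thresholding it at $C\psi$ recovers the support with probability at least $1-\alpha$ throughout $\Theta(3C\psi)$.*

Allowing up to $2M_0-1$ regimes thus costs nothing in rate, and allowing $2M_0$ regimes turns $n^{-1/2}$ into $n^{-1/4}$.

### 3.1 Regimes that imitate a change in the coefficients

The lower bounds rest on a construction that is available around models in which all parameters switch.

**Proposition 1.** *Let $\theta$ be a model (1) with $M_0$ regimes, positive transition probabilities, positive definite covariances and $\max_j\|A^{(j)}\|<1$. Suppose that $w^\top A^{(j)}=\lambda_jw^\top$ for some $w\ne0$ and all $j$, and put $v_j=\Sigma^{(j)}w$. Let $r\ge1$, and choose $N$ in one of two ways:*

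*(a) $N=r$, provided that $\max_j|\lambda_j|\le1/12$, or $r\le2$, or $r=3$ and $\max_j|\lambda_j|<1/2$;*

*(b) $N=r^2$, with no further condition.*

*Then there are $\gamma\in(0,1]$, $s_0,C>0$ and real numbers $x(1),\dots,x(N)$ as follows. For $0<s\le s_0$ there is a model $\theta^s$ with $M_0N$ regimes $(j,u)$, transition probabilities at least $1/C$, and intercepts, AR matrices and covariances*

$$
\nu^{(j)}+s\,x(u)v_j,\qquad A^{(j)}-\gamma s^2\lambda_jv_jw^\top,\qquad \Sigma^{(j)}-s^2v_jv_j^\top, \tag{2}
$$

*such that $\mathrm{KL}(P^n_{\theta^s}\,\|\,P^n_\theta)\le C(s^2+ns^{4r})$ for all $n$. In case (a), $\gamma=1$.*

The eigenvector condition holds, for example, when one variable depends on no lag but its own. All $N$ copies of a regime have the same shifted AR matrix, so averaging over copies does not undo the shift. The per-observation divergence is the $2r$-th power of the size of the shift. Good forecasts therefore say little about the coefficients.

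The proposition does not contradict Theorem 1 of Chavez-Martinez et al. (2023), which concerns a fixed model. It shows what that theorem cannot be improved to. In fixed dimension, a method that selects the zeros consistently at $\theta$ must miss the new entries in (2) whenever $s^2=o(n^{-1/(2r)})$.

### 3.2 A minimum-distance estimator

The upper bound comes from a comparison of two arbitrary members of $\Theta$. Apart from Assumption 3, no separation of their regimes is needed.

**Proposition 2.** *There are $D=D(M)$ and $C=C(M,H)$, independent of $d$, with the following property. If all moments of $(\mathbf Y_0,\mathbf Y_1,\mathbf Y_2)$ of degree at most $D$ differ by at most $\eta$ under $\theta,\theta'\in\Theta$, then*

$$
|A-A'|+|\Sigma-\Sigma'|\le C\eta^{1/R}.
$$

We estimate these moments by medians of block means, and take a model in $\Theta$ whose moments are nearest in the maximum norm. We make no claim of computational efficiency.

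## 4 Confidence intervals and persistence

Theorem 1 describes the worst case. We now let $d=1$ and fix a model $\theta^\star$ with exactly $M_0$ regimes. Call an interval for $A$ *honest* if its coverage is at least $0.95$ at every $\theta\in\Theta$. Let $\mathcal L_n$ be the infimum, over honest intervals, of the median length under $\theta^\star$.

**Theorem 2.** *Let $d=1$ and $R\ge2$. Suppose that $\theta^\star$ has $M_0$ regimes with distinct intercepts, positive transition probabilities, a common positive variance, and a common AR coefficient $\lambda$ with $0<|\lambda|<1$. For every sufficiently large $H$, the following hold as $n\to\infty$, with constants depending on $(\theta^\star,M,H)$.*

*(i) With $r=\max\{2,\lfloor\sqrt R\rfloor\}$, we have $n^{-1/(2r)}\lesssim\mathcal L_n\lesssim n^{-1/(2R)}$.*

*(ii) If $|\lambda|\le1/12$, or if $R=3$ and $|\lambda|<1/2$, then $\mathcal L_n\asymp n^{-1/(2R)}$.*

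*(iii) If $1-\lambda^2\le1/(48R^2)$, or if $R=3$ and $\lambda>1/2$, then $\mathcal L_n\lesssim n^{-1/(2m)}$. Here $m\le\sqrt{2R}$ is the smallest integer $m\ge2$ with $(m+1)(m+2)>2R$.*

Under the conditions of (iii), the order is exactly $n^{-1/4}$ for $2\le R\le5$. In particular, a three-regime fit to a linear auto-regression supports intervals of length $n^{-1/6}$ when $0<\lambda<1/2$, and of length $n^{-1/4}$ when $1/2<\lambda<1$.

The square root comes from a dichotomy. To conceal a change in $\lambda$, the copies of a regime must imitate a Gaussian process with auto-covariances proportional to $\lambda^k$ at lags $k\ge1$. If that process is a pure auto-regression, it must travel far in small steps, which is impossible on a few points. Otherwise it is effectively two-dimensional, and matching its moments up to degree $2m$ requires at least $(m+1)(m+2)/2$ states.

## 5 Conclusion

In the sparse switching-intercept model, the AR coefficients and their support can be learned uniformly at the rate $(\log d/n)^{1/(2\lfloor M/M_0\rfloor)}$, and no faster. A generous number of regimes therefore has a price when the fitted coefficients are to be interpreted. In the univariate case the price is smaller for very persistent series, but the exponent still tends to zero as $M$ grows.

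We have not determined the exponent in Theorem 2 for general intermediate roots, nor closed the factor $\sqrt2$ near the unit circle. Matching upper bounds for switching AR matrices or covariances also remain open.

---

# Supplement

Section A1 proves Proposition 1, and Section A2 proves the remaining results. Throughout, $\xi$ is a standard normal variable independent of everything else.

## A1 Construction details

### A1.1 Hermite notation

Let $h_0,h_1,\dots$ be the orthonormal polynomials of $\mathcal N(0,1)$. Put

$$
T_\lambda f(z)=\mathbb Ef(\lambda z+\sqrt{1-\lambda^2}\,\xi),
$$

so that $T_\lambda h_l=\lambda^lh_l$. Let $x_1,\dots,x_r$ be the zeros of $h_r$, and $\omega_1,\dots,\omega_r>0$ their Gauss weights. This quadrature is exact up to degree $2r-1$, and $|x_b|\le2\sqrt r$.

Let $\mathcal P$ be the polynomials of degree less than $r$. Interpolation at the nodes is $\Pi f=\sum_bf(x_b)\ell_b\in\mathcal P$, with Lagrange basis

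$$
\ell_b=\omega_b\sum_{l<r}h_l(x_b)h_l .
$$

**Lemma A1.** *If $|\lambda|\le1/12$, or $r\le2$ and $|\lambda|<1$, or $r=3$ and $|\lambda|<1/2$, then $T_\lambda\ell_b(x_a)>0$ for all $a,b$.*

*Proof.* We must show that $\sum_{l<r}\lambda^lh_l(x)h_l(y)>0$ at all nodes $x,y$. For $r\le2$ the values are $1$ or $1\pm\lambda$. For $r=3$ they are $1+\lambda^2/2$, $1-\lambda^2$ and $(1\pm\lambda)(1\pm2\lambda)$, with equal signs in the last product.

For $|\lambda|\le1/12$, Mehler's formula gives

$$
\sum_{l\ge0}\lambda^lh_l(x)h_l(y)=\frac1{\sqrt{1-\lambda^2}}\exp\frac{2\lambda xy-\lambda^2(x^2+y^2)}{2(1-\lambda^2)}\ge e^{-4r/11}.
$$

The term $l=r$ vanishes. By the Cauchy–Schwarz inequality and the same formula at $\lambda=1/2$, the terms $l>r$ contribute at most $6^{-r-1}(2/\sqrt3)e^{4r/3}$ in modulus. This is less than $e^{-4r/11}$, because $4/3+4/11<\log6$. $\square$

### A1.2 A latent Gaussian representation

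The following is a regime-dependent form of the fact that an AR(1) process plus white noise is ARMA(1,1) (Granger and Morris, 1976).

Fix a path of $S_t$ and start from $\mathbf Y_0=0$. Put $\bar s=\sqrt\gamma\,s$, $a_j=w^\top\nu^{(j)}$ and $\sigma_j^2=w^\top\Sigma^{(j)}w$. Let $Z_1\sim\mathcal N(0,1)$, and let $Z_t$ evolve by the kernel $K_t=K_{S_{t-1}S_t}$, where

$$
K_{jk}f(z)=\mathbb Ef\Big(\lambda_k(z+\bar sa_j)+\sqrt{1-\lambda_k^2+\bar s^2\lambda_k^2\sigma_j^2}\;\xi\Big).
$$

We set $K_1=T_0$.

Let $g_t(x)$ be the Gaussian density of $\mathbf y_t$ given $\mathbf y_{t-1}$ under the parameters (2), with $j=S_t$ and $x(u)$ replaced by $x$. Generate $\mathbf Y_t$ from the density $\tilde g_t(Z_t)$, where $\tilde g_t=T_{\sqrt\gamma}\,g_t$. This density has mean

$$
\nu^{(j)}+(A^{(j)}-\bar s^2\lambda_jv_jw^\top)\mathbf Y_{t-1}+\bar sZ_tv_j
$$

and covariance $\Sigma^{(j)}-\bar s^2v_jv_j^\top$.

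Suppose that $Z_t$ given $\mathbf Y_{1:t-1}$ is $\mathcal N(\bar s\lambda_jw^\top\mathbf Y_{t-1},1)$, as is true for $t=1$. Then $\mathbf Y_t$ given its past is $\mathcal N(\nu^{(j)}+A^{(j)}\mathbf Y_{t-1},\Sigma^{(j)})$. Since $v_j^\top(\Sigma^{(j)})^{-1}=w^\top$, Gaussian conditioning gives

$$
Z_t\mid\mathbf Y_{1:t}\sim\mathcal N\big(\bar s(w^\top\mathbf Y_t-a_j),\,1-\bar s^2\sigma_j^2\big).
$$

Applying $K_{t+1}$ gives the supposition at time $t+1$. Hence, for every small $s$, the density under $\theta$, given the path, is exactly

$$
p(\mathbf y_{1:n})=K_1\big[\tilde g_1K_2[\tilde g_2\cdots K_n[\tilde g_n]]\big]. \tag{A1}
$$

### A1.3 The finite chains

Let $V:\mathcal P\to\mathbb R^r$ be a linear isomorphism that maps $1$ to the vector of ones. For a node $x_b$, define an operator on $\mathcal P$ by

$$
\mathsf K_{jk,b}f=K_{jk}\Pi\big(f\cdot T_{\sqrt\gamma}\,\ell_b\big).
$$

The auxiliary state is a pair $u=(i,b)\in\{1,\dots,r\}^2$, with label $x(u)=x_b$. Set

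$$
Q_{jk}\big((i,b),(i',b')\big)=\big(V\mathsf K_{jk,b'}V^{-1}\big)_{ii'} .
$$

The rows sum to one, because $\sum_b\ell_b=1$. The model $\theta^s$ moves from $(j,u)$ to $(k,u')$ with probability $\alpha_{jk}Q_{jk}(u,u')$, where $(\alpha_{jk})$ is the transition matrix of $\theta$. The initial law of $u$ is defined in the same way, with $T_0$ in place of $K_{jk}$. It remains to choose $V$ and $\gamma$ so that the entries are positive.

*Case (a).* Take $\gamma=1$, and let $V$ be evaluation at the nodes. Then the entry above equals $K_{jk}\ell_{b'}(x_i)\mathbf 1\{i'=b'\}$. Only the $r$ states $(b,b)$ are ever entered, and we discard the others. At $s=0$ the remaining entries are positive by Lemma A1.

*Case (b).* Consider $r-1$ independent symmetric Markov chains on $\{-1,1\}$, each with auto-correlation $\lambda$. The number of them that equal $1$ is a Markov chain on $r$ states. Its transition matrix $E_\lambda$ is positive for $|\lambda|<1$. The $l$-th elementary symmetric polynomial of the signs is an eigenvector of $E_\lambda$ with eigenvalue $\lambda^l$.

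Let $V$ map $h_l$ to this eigenvector. Then $VT_\lambda V^{-1}=E_\lambda$ for every $\lambda$. At $s=\gamma=0$ we have $T_0\ell_b=\omega_b$, so the entries of $Q_{jk}$ are $\omega_{b'}(E_{\lambda_k})_{ii'}>0$. Fix $\gamma>0$ small enough that they stay positive at $s=0$.

In both cases the initial law is positive for the same reason. By continuity, all these entries are at least some $q_0>0$ for $|s|\le s_0$.

Put $\hat g_t=T_{\sqrt\gamma}\,\Pi g_t=\sum_bg_t(x_b)T_{\sqrt\gamma}\,\ell_b$. Summing over the auxiliary states, the matrices $V$ cancel. The density under $\theta^s$, given the path of $S_t$, is therefore

$$
q(\mathbf y_{1:n})=K_1\Pi\big[\hat g_1K_2\Pi[\hat g_2\cdots K_n\Pi[\hat g_n]]\big]. \tag{A2}
$$

### A1.4 Proof of Proposition 1

*Step 1: order of contact.* We show that $q-p=O(s^{2r})$ for fixed $n$ and $\mathbf y_{1:n}$. Both (A1) and (A2) may be expanded termwise in $s$. In (A1) this is justified because the derivatives of the integrand are bounded by polynomials in the Gaussian variables that generate $Z_t$.

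Let $\mathcal V$ be the formal series in $s$ that involve only terms $s^ih_l$ with $l\le i$. Let $\mathcal I\subset\mathcal V$ be those that involve only terms with $i+l\ge2r$. They have three properties.

1. The set $\mathcal V$ is an algebra and contains $g_t$, which is a smooth function of $(s,sx)$. The set $\mathcal I$ is an ideal in it, since multiplication by $h_{l'}$ lowers a Hermite index by at most $l'$.
2. The operators $T_\lambda$ and $s\partial$ preserve $\mathcal V$ and $\mathcal I$. Hence so does $K_{jk}=T_{\lambda_k}\exp(\bar s\lambda_ka_j\partial+\bar s^2\lambda_k^2\sigma_j^2\partial^2/2)$.
3. If $F\in\mathcal V$, then $\Pi F-F\in\mathcal I$. Indeed, $\Pi h_l=h_l$ for $l<r$. For $r\le l\le i$, the term $s^ih_l$ lies in $\mathcal I$. By exactness of the quadrature, $\Pi h_l$ involves only $h_{l'}$ with $2r-l\le l'<r$, so $s^i\Pi h_l$ lies in $\mathcal I$ as well.

Working outwards from the innermost bracket, (A1) and (A2) agree modulo $\mathcal I$. The last operator $K_1=T_0$ maps $\mathcal I$ to multiples of $s^{2r}$, which proves the claim.

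*Step 2: a bound uniform in time.* We use the forgetting property of the filter, as in Douc et al. (2004). Let $p_t$ and $q_t$ be the one-step predictive densities given the path of $S_t$, and put $\Lambda_t=\log(q_t/p_t)$. The density $p_t$ does not depend on $s$. By Step 1, the derivatives of $\Lambda_t$ of order less than $2r$ vanish at $s=0$.

Let $f_t(u)$ be the logarithm of the unnormalized predictive probability of $u$. It satisfies

$$
f_{t+1}(u')=\log\sum_u\exp\{f_t(u)+\log g_t(x(u))+\log Q_{S_tS_{t+1}}(u,u')\}.
$$

The $s$-derivatives of the last two terms in braces are bounded by multiples of $\zeta_t=1+|\mathbf y_t|^2+|\mathbf y_{t-1}|^2$.

The $k$-th derivative of $\log\sum_ue^{F(u)}$ is the mean of $\partial_s^kF$ under weights proportional to $e^F$, plus joint cumulants of two or more lower derivatives. Each such cumulant is bounded by a multiple of the product of the oscillations of those derivatives. In the recursion above, the weights dominate $q_0$ times a probability vector that does not depend on $u'$. Hence $O_t^{(k)}=\sup_{|s|\le s_0}\operatorname{osc}_u\partial_s^kf_t(u)$ satisfies

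$$
O^{(k)}_{t+1}\le(1-q_0)O_t^{(k)}+C\Big(\zeta_t+\sum_{1\le i<k}O_t^{(i)}\Big)^k,\qquad O_1^{(k)}=0 .
$$

For small $s_0$, the AR matrices in (2) have norm bounded below one. All moments of $\zeta_t$ under $\theta^s$ are then bounded uniformly in $t$ and $s$. By Minkowski's inequality and induction on $k$, the same holds for $O_t^{(k)}$.

Now $\log q_t=\log\sum_ue^{f_t(u)}g_t(x(u))-\log\sum_ue^{f_t(u)}$. The same derivative formula and Taylor's theorem give

$$
|\Lambda_t|\le Cs^{2r}\Big(\zeta_t+\sum_{1\le i\le2r}O_t^{(i)}\Big)^{2r}.
$$

The moment bounds also hold when the last observation is drawn from $p_t$ instead of $q_t$. Since

$$
\mathrm{KL}(q_t\|p_t)=\int q_t(\Lambda_t+e^{-\Lambda_t}-1)\le\tfrac12\int(p_t+q_t)\Lambda_t^2,
$$

we obtain $\mathbb E\,\mathrm{KL}(q_t\|p_t)\le Cs^{4r}$, uniformly in $t$.

*Step 3: stationarity.* Start both processes from $\mathbf Y_{-L}=0$, and reveal the path of $S_t$, which has the same law under both. Revealing it can only increase the divergence.

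Under $\theta$ the observations are conditionally Markov. By the chain rule and convexity, the divergence between the laws of $\mathbf Y_{1:n}$ is at most $Cns^{4r}$ plus the conditional divergence between the laws of $\mathbf Y_1$. Given also the auxiliary path, $\mathbf Y_1$ is Gaussian. Its mean and covariance are within $O(s)$ and $O(s^2)$ of those under $\theta$, uniformly in $L$, and the covariances are bounded below. By convexity, this last divergence is $O(s^2)$.

Let $L\to\infty$ and use the lower semicontinuity of $\mathrm{KL}$. $\square$

## A2 Theoretical results

For a polynomial $F$, let $|F|_1$ be the sum of the moduli of its coefficients. Implied constants in this section never depend on $d$.

### A2.1 Comparison of moments within a cluster

Fix $L\ge2$ and $\theta,\theta'\in\Theta$. Put $\Psi=A'-A$ and $\delta=|\Psi|$. By sparsity, $\|\Psi\|\le2H\delta$. Consider the residuals $\mathbf Y_t-A\mathbf Y_{t-1}$ for $1\le t\le L$.

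Under $\theta$, they equal $X_t+\varepsilon_t$, where $X_t=\nu^{(S_t)}$. Under $\theta'$, they equal

$$
X'_t=\nu'^{(S'_t)}+\Psi\,\mathbb E[\mathbf Y_{t-1}\mid S']=\nu'^{(S_t')}+O(\delta)
$$

plus an independent centred Gaussian process. Let $\Delta$ be the covariance of that process minus the covariance of $(\varepsilon_t)$. Its blocks at lags $0$ and $k\ge1$ are

$$
\Delta_0=\Sigma'-\Sigma+\Psi\Gamma'\Psi^\top,\qquad \Delta_k=\Psi A'^{\,k-1}\Sigma'+\Psi A'^{\,k}\Gamma'\Psi^\top. \tag{A3}
$$

Here $\Gamma'=\sum_{i\ge0}A'^{\,i}\Sigma'(A'^{\,i})^\top$ has bounded entries and satisfies $\Gamma'\succeq I/H$.

Let $\mathcal H=\exp(\frac12\sum_{a,b}\Delta_{ab}\partial_a\partial_b)$, acting on polynomials in $dL$ variables. It is defined whether or not $\Delta$ is positive semidefinite.

**Lemma A2.** *Let $D=16LM^6+2M$. Suppose that the moments of $(\mathbf Y_0,\dots,\mathbf Y_L)$ of degree at most $D$ differ by at most $\eta$ under $\theta$ and $\theta'$, with $\eta>0$ sufficiently small. Then there are a set $\mathcal C$ of at most $R$ regimes of $\theta$, and a nonempty set $\mathcal C'$ of regimes of $\theta'$, such that*

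$$
\big|\mathbb E[F(X)\mid\mathcal E]-\mathbb E[\mathcal HF(X')\mid\mathcal E']\big|\lesssim\eta|F|_1\qquad(\deg F\le2M). \tag{A4}
$$

*Here $\mathcal E=\{S_1,\dots,S_L\in\mathcal C\}$ and $\mathcal E'=\{S'_1,\dots,S'_L\in\mathcal C'\}$. Moreover,*

$$
\delta^2+|\Delta_0|+|\Sigma-\Sigma'|\lesssim\eta^{1/R}. \tag{A5}
$$

*If $M\ge2$ and $\theta'$ has exactly $M_0$ regimes, then $\mathcal C'$ is a single regime.*

*Proof.* Apply to $F$ the inverse of convolution with the law of $(\varepsilon_t)$, and substitute the residuals. Both operations increase $|F|_1$ by a bounded factor. The moment assumption then gives

$$
|\mathbb EF(X)-\mathbb E\mathcal HF(X')|\lesssim\eta|F|_1\qquad(\deg F\le D). \tag{A6}
$$

*A preliminary bound.* Let $u$ be a vector of bounded $\ell_1$ norm, and put $\tau=u^\top\Delta_0u$. Let $p$ be the monic polynomial, of degree $k\le M$, whose roots are the numbers $u^\top\nu^{(j)}$. Then $p(u^\top X_1)=0$. If $\tau\ge0$, expansion in Hermite polynomials gives $\mathbb Ep(x+\sqrt\tau\xi)^2\ge k!\,\tau^k$ for every $x$. So (A6), applied to $p^2$, yields $\max(\tau,0)\lesssim\eta^{1/M}$.

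The same bound holds for the quantity $\tilde\tau$ obtained by interchanging the models. By (A3),

$$
\tau+\tilde\tau=u^\top\Psi(\Gamma+\Gamma')\Psi^\top u\ge2|\Psi^\top u|^2/H\ge0. \tag{A7}
$$

Taking for $u$ the coordinate vectors and their pairwise sums proves (A5) with $M$ in place of $R$. In particular, $|\Delta|\lesssim\eta^{1/(2M)}$.

*The intercepts are close.* Fix a regime $k$ of $\theta'$. For each regime $j$ of $\theta$, choose a coordinate $i_j$ that attains $|\nu'^{(k)}-\nu^{(j)}|$. The polynomial $F(x)=\prod_j(x_{i_j}-\nu^{(j)}_{i_j})^2$ is nonnegative and vanishes at $X_1$. By (A6), $\mathbb EF(X'_1)\lesssim\eta^{1/(2M)}$.

Regime $k$ has probability at least $1/H$. It follows that $\nu'^{(k)}$ is within $O(\varrho)$ of an intercept of $\theta$, where $\varrho=\eta^{1/(4M^2)}$. The same holds with the models interchanged.

*Localization.* Join two regimes of $\theta$ when their intercepts are less than $1/(HM)$ apart. By Assumption 3, this graph has at least $M_0$ components. Let $\mathcal C$ be a smallest one, so that it has at most $R$ regimes. Let $\mathcal C'$ be the regimes of $\theta'$ whose intercepts are within $O(\varrho)$ of one in $\mathcal C$. If $M\ge2$ and $\theta'$ has only its $M_0$ separated regimes, the connected set $\mathcal C$ can be near only one of them.

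For $j\in\mathcal C$ and $l\notin\mathcal C$, let $i=i(j,l)$ attain $|\nu^{(j)}-\nu^{(l)}|$. Define

$$
\phi(x)=1-\prod_{j\in\mathcal C}\Big(1-\prod_{l\notin\mathcal C}\frac{x_i-\nu_i^{(l)}}{\nu_i^{(j)}-\nu_i^{(l)}}\Big),\qquad \chi=1-(1-\phi^J)^J,\qquad J=4M^2 .
$$

Then $|\chi|_1$ is bounded and $\deg\chi\le16M^6$. At each $\nu^{(j)}$, the polynomial $\chi-\mathbf 1\{j\in\mathcal C\}$ vanishes to order $J$.

Apply (A6) to $F\prod_{t\le L}\chi(x_t)$. At $X$ this polynomial equals $\mathbf 1_{\mathcal E}F(X)$. At $X'$ its image under $\mathcal H$ equals $\mathbf 1_{\mathcal E'}\mathcal HF(X')$, up to terms of size

$$
|\Delta|^i\varrho^{\max(J-2i,0)}|F|_1\lesssim\varrho^J|F|_1=\eta|F|_1 ,
$$

where we used $|\Delta|\lesssim\varrho^2$. The case $F=1$ shows that $\mathbb P(\mathcal E)-\mathbb P(\mathcal E')=O(\eta)$. Both probabilities are at least $H^{-L}$, so (A4) follows.

Finally, repeat the preliminary bound with (A4) in place of (A6), once for each ordering of the two models. The polynomial $p$ now has degree at most $R$, and we obtain (A5). $\square$

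### A2.2 Proof of Proposition 2

Take $L=2$. We may assume that $\eta$ is positive and small. By (A5), it remains to improve $\delta^2\lesssim\eta^{1/R}$ to $\delta\lesssim\eta^{1/R}$.

*Choice of a direction.* Choose a row $i$ of $\Psi\Sigma'$ that contains a largest entry. That entry has modulus at least $\delta/H$.

There is a vector $u$ of bounded $\ell_1$ norm such that $|u^\top z|\gtrsim|z|$ whenever $z$ is this row, or a difference of two intercepts of the same model. To find it, select for each such $z$ a coordinate that attains $|z|$. Draw these coordinates of $u$ independently and uniformly from $[-1,1]$, and set the others to zero. Each event $|u^\top z|<c|z|$ has probability at most $c$, and there are boundedly many of them.

Put $\tau=u^\top\Delta_0u$ and $\kappa=(\Delta_1u)_i$. By (A3), $\delta\lesssim|\kappa|+\delta^2$. It therefore suffices to show that $|\kappa|\lesssim\eta^{1/R}$, and we may assume $|\kappa|\ge\eta^{1/R}$.

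Interchanging the models replaces $\kappa$ by $-\kappa+O(\eta^{1/R})$, by (A3) and (A5). In view of (A7), we may therefore also assume $\tau\ge0$.

*Two identities.* From now on, condition on $\mathcal E$ and $\mathcal E'$. Each regime in $\mathcal C$, or in $\mathcal C'$, has conditional probability at least $H^{-2}$ at each of the two times. Define

$$
U=u^\top X_1,\qquad W=u^\top X_1'+\sqrt\tau\,\xi,\qquad G=X_{2,i}-\mu,\qquad G'=X'_{2,i}-\mu,
$$

where $\mu$ is the mean of $X_{2,i}$. For polynomials $f$ with bounded coefficients, of degree at most $2M$ and $2M-1$ respectively, (A4) gives

$$
\mathbb Ef(U)=\mathbb Ef(W)+O(\eta),\qquad \mathbb Ef(U)G=\mathbb Ef(W)G'+\kappa\,\mathbb Ef'(W)+O(\eta). \tag{A8}
$$

Let $b$ be the diameter, in $|\cdot|$, of the intercepts in $\mathcal C$, and put $B=b+|\kappa|^{1/2}$. Then $|G|\le B$. By (A4) and (A5), $\mathbb EG'^2\lesssim B^2$. The variable $G'$ is within $O(\delta)=O(B)$ of a function of $S_2'$, each value of which has probability at least $H^{-2}$. Hence $|G'|\lesssim B$.

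*An inequality between successive derivatives.* Let $p$ be monic with roots $u^\top\nu^{(j)}$ for $j\in\mathcal C$, counted with multiplicity. Its degree is some $k\le R$. Put $\rho=|\kappa|/B$, so that $\rho^2\le|\kappa|\lesssim1$, and define

$$
n_l=\rho^l\|p^{(l)}(W)\|_{L^2}+\sqrt\eta,\qquad 0\le l\le k+1 .
$$

The first identity in (A8) gives $\rho^l\|p^{(l)}(U)\|_{L^2}\lesssim n_l$. Since $p(U)=0$, it also gives $n_0\lesssim\sqrt\eta$.

For $0\le l<k$, apply the second identity to $f=p^{(l)}p^{(l+1)}$, for which $f'=(p^{(l+1)})^2+p^{(l)}p^{(l+2)}$. Use the Cauchy–Schwarz inequality and $|G|,|G'|\lesssim B$, and multiply by $\rho^{2l+2}/|\kappa|$. As $B\rho=|\kappa|$ and $\rho^2\le|\kappa|$, the result is

$$
n_{l+1}^2\lesssim n_l(n_{l+1}+n_{l+2}).
$$

Let $n^\star=\max_{l\le k}n_l$, and note that $n_{k+1}=\sqrt\eta\le n^\star$. We obtain $n_l/n^\star\gtrsim(n_{l+1}/n^\star)^2$. Descending from the index of the maximum gives $n^\star\lesssim n_0\lesssim\sqrt\eta$.

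*Conclusion.* Every root $x$ of $p$ is a value of $U$ with probability at least $H^{-2}$. Thus $\rho^l|p^{(l)}(x)|\lesssim\sqrt\eta$ for all $l$. By Taylor's formula in the complex plane, $|p(x+\mathrm i\rho)|\lesssim\sqrt\eta$.

By the choice of $u$, the roots span an interval of length $\gtrsim b$. For one of its two endpoints $x$, at least $k/2$ roots lie at distance $\gtrsim b$ from $x$. Therefore

$$
\sqrt\eta\gtrsim|p(x+\mathrm i\rho)|\gtrsim\{\rho(\rho+b)\}^{k/2}\ge(|\kappa|/2)^{k/2}.
$$

The last step uses $\rho(\rho+b)=|\kappa|(|\kappa|+bB)/B^2$ and $|\kappa|+b^2\ge B^2/2$. Hence $|\kappa|\lesssim\eta^{1/k}\le\eta^{1/R}$. $\square$

### A2.3 Proof of Theorem 1

*(i)* We use Birgé's inequality (Massart, 2007, Corollary 2.18). For probability measures $P_1,\dots,P_d$ and disjoint events $B_1,\dots,B_d$, it states that

$$
\min_kP_k(B_k)\le\max\Big\{\frac{2e}{2e+1},\ \frac{(d-1)^{-1}\sum_{k\ge2}\mathrm{KL}(P_k\|P_1)}{\log d}\Big\}.
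$$

Let $\theta_1$ have $M_0$ regimes, uniform transition probabilities, intercepts $j\mathbf e_1$ for $1\le j\le M_0$, $A=I/12$ and $\Sigma=I$. For $2\le k\le d$, let $\theta_k$ be the model of Proposition 1(a) with $r=R$ and $w=\mathbf e_1+\mathbf e_k$. Its AR matrix is $(I-s^2ww^\top)/12$.

Under both $\theta_1$ and $\theta_k$, the coordinates other than $1$ and $k$ have the same law and are independent of these two. The constants in Proposition 1 are thus those of the case $d=2$, and depend only on $M$. All the $\theta_k$ belong to $\Theta$ when $H\ge H_0(M)$.

Take $s^2=c_0\psi$. For small $c_0=c_0(M)$,

$$
\mathrm{KL}(P^n_{\theta_k}\|P^n_{\theta_1})\le C(c_0+c_0^{2R}\log d)\le0.8\log d .
$$

The $d$ AR matrices have distinct supports and are pairwise at least $s^2/12$ apart. Their nonzero entries have modulus at least $s^2/12$. Since $2e/(2e+1)<6/7$, both claims follow with $c=c_0/24$.

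*(ii)* By Assumption 2, the chain can be driven by independent inputs in such a way that, at each step, it is reset to a fixed regime with probability $1/H$. Then $\mathbf Y_t$ is a function of the inputs and innovations up to time $t$.

Replace those that are more than $l$ steps old by independent copies. Since $\|A\|\le1-1/H$, each coordinate of $\mathbf Y_t$ changes by an amount that is exponentially small in $l$, in every $L^q$. By Hölder's inequality, a monomial of degree at most $D$ in $(\mathbf Y_{t-2},\mathbf Y_{t-1},\mathbf Y_t)$ changes by at most $Ce^{-cl}$ in $L^2$. In particular, its mean over $l$ consecutive times has variance at most $C/l$.

There are at most $(4d)^D$ such monomials. Form $n_B=\lceil8\log(2(4d)^D/\alpha)\rceil$ blocks of length $l=\lfloor(n-2)/(2n_B)\rfloor$, each preceded by a gap of length $l$. Resampling the past before each gap couples the block means to independent copies.

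We have $l\gtrsim n^{2/3}$ and $\log d\le n^{1/3}$. For large $n$, Markov's inequality and a union bound show that all block means are within $l^{-1/2}$ of their copies with probability at least $1-\alpha/2$.

By Chebyshev's inequality, each copy is within $Cl^{-1/2}$ of the true moment with probability at least $3/4$. By Hoeffding's inequality, the median of the copies fails to be so with probability at most $e^{-n_B/8}$. Hence, with probability at least $1-\alpha$, all the medians of block means are within $C\sqrt{\log d/n}$ of the true moments.

Choose, measurably, a model in the compact set $\Theta$ whose moments are nearest to these medians. Its moments are within twice that distance of the true ones, and Proposition 2 gives the error bound. The claim about thresholding follows at once. $\square$

### A2.4 Proof of Theorem 2

*Lower bounds.* Apply Proposition 1 to $\theta^\star$ with $w=1$. For (i), use case (a) with $r=2$, or case (b) with $r=\lfloor\sqrt R\rfloor$. For (ii), use case (a) with $r=R$. In each case $\theta^s$ has at most $M$ regimes, and belongs to $\Theta$ when $H$ is large.

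With $s^2=c_0n^{-1/(2r)}$ and $c_0$ small, Pinsker's inequality bounds the total variation distance by $0.1$. Under $\theta^\star$, an honest interval therefore contains both AR coefficients with probability at least $0.8$. These coefficients differ by a positive multiple of $s^2$.

*Upper bounds.* Fix $L$, and let $D$ be as in Lemma A2. Take the smallest interval that contains the AR coefficient of every $\theta\in\Theta$ whose moments of $(Y_0,\dots,Y_L)$, up to degree $D$, are within $C_0/\sqrt n$ of the sample moments. By the variance bound in Section A2.3, this interval is honest when $C_0$ is large.

Under $\theta^\star$, with probability at least $0.95$, all these models have moments within $2C_0/\sqrt n$ of those of $\theta^\star$. Proposition 2 then gives the upper bounds in (i) and (ii).

For (iii), let $k=\lceil1/(1-\lambda^2)\rceil$ and $L=2k+1$. It suffices to prove that $\delta^m\lesssim\eta$, where $\theta'=\theta^\star$ in the notation of Section A2.1. Suppose instead that $\eta/\delta^m\to0$ along a sequence of models $\theta$. Then $\eta\to0$, and $\delta\to0$ by (A5).

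Apply Lemma A2, which is possible because $m\le R\le M$. The set $\mathcal C'$ is a single regime. Subtract its intercept from every $X_t$ and $X'_t$, so that $X'=O(\delta)$ on $\mathcal E'$. All laws below are conditional on $\mathcal E$ or $\mathcal E'$.

Write $\tau=\Delta_0$ and $\kappa=\Delta_1$. By (A3),

$$
\Delta_l=\kappa\lambda^{l-1}\quad(l\ge1),\qquad \kappa=\frac{\Sigma'(\lambda-A)(1-\lambda A)}{1-\lambda^2},\qquad|\kappa|\asymp\delta .
$$

*Step 1: the ratio $\tau/\kappa$ tends to $1/\lambda$.* Suppose not. Along a subsequence, $|\kappa-\lambda\tau|\gtrsim\max(|\tau|,|\kappa|)$. The block of $\Delta$ that pairs $(x_1,x_2)$ with $(x_2,x_3)$ is

$$
\begin{pmatrix}\kappa&\kappa\lambda\\ \tau&\kappa\end{pmatrix},
$$

with determinant $\kappa(\kappa-\lambda\tau)$. Its singular values therefore satisfy $1\gtrsim s_1\ge s_2\gtrsim\delta$.

Let $y=(y_1,y_2)$ and $z=(z_1,z_2)$ be the linear forms in $(x_1,x_2)$ and $(x_2,x_3)$ given by the singular vectors. For multi-indices $a,b\in\mathbb N_0^2$ of total degree at most $m$, put $F_a=\mathcal H^{-1}y^a$ and $G_b=\mathcal H^{-1}z^b$. These polynomials have bounded coefficients. The product rule for $\mathcal H$ gives

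$$
\mathcal H(F_aG_b)=\exp(s_1\partial_{y_1}\partial_{z_1}+s_2\partial_{y_2}\partial_{z_2})\,y^az^b ,
$$

where $y$ and $z$ are treated as independent variables until after differentiation. Since $X'=O(\delta)$, (A4) gives

$$
\frac{\mathbb E[F_a(X_1,X_2)\,G_b(X_2,X_3)]}{s_1^{(a_1+b_1)/2}\,s_2^{(a_2+b_2)/2}}=a_1!\,a_2!\,\mathbf 1\{a=b\}+O(\sqrt\delta)+O(\eta/\delta^m).
$$

The matrix on the left is thus eventually nonsingular. Its order is $(m+1)(m+2)/2>R$.

On the other hand, $\mathcal E$ restricts each $S_t$ separately, so $S_1$ and $S_3$ remain conditionally independent given $S_2$. The matrix is then a sum of at most $R$ matrices of rank one, one for each value of $S_2$ in $\mathcal C$. This is a contradiction.

*Step 2: a limiting vector.* By Step 1, $|\tau|\asymp\delta$. By (A4), $\mathbb EX_t^2=\tau+o(\delta)$, so $\tau>0$ eventually. Every regime in $\mathcal C$ has probability at least $H^{-L}$, and hence $X/\sqrt\tau$ is bounded.

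Along a subsequence it converges in law to a vector $(Z_1,\dots,Z_L)$ whose coordinates all lie in one set of at most $R$ points. By (A4), the moments of $Z$ up to degree $2m$ are those of the centred Gaussian vector with covariances $\lambda^{|t-t'|}$. We show that no such vector exists.

*Step 3: roots near the unit circle.* Erase the loops from the path $Z_1,Z_3,\dots,Z_{2k+1}$. At most $R-1$ of its steps remain, and their sum is still $Z_{2k+1}-Z_1$. By Hölder's inequality,

$$
(Z_{2k+1}-Z_1)^{2m}\le(R-1)^{2m-1}\sum_{i=1}^k(Z_{2i+1}-Z_{2i-1})^{2m}.
$$

Taking expectations, which are those of the Gaussian vector, gives

$$
(1-\lambda^{2k})^m\le(R-1)^{2m-1}k(1-\lambda^2)^m .
$$

The left side exceeds $2^{-m}$, because $\lambda^{2k}\le1/e$. On the right, $k(1-\lambda^2)\le2$ and $R<(m+1)(m+2)/2\le6^{m-1}$. If $1-\lambda^2\le1/(48R^2)$, the right side is at most

$$
2R\cdot48^{-(m-1)}\le2\cdot8^{-(m-1)}\le2^{-m}.
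$$

This is a contradiction.

*Step 4: $R=3$ and $\lambda>1/2$.* Here $m=2$. The polynomials $h_0,h_1,h_2$ are orthonormal under the laws of $Z_1$ and $Z_2$. These laws therefore have exactly three atoms, and are equal to a common law $\pi$, for which $h_0,h_1,h_2$ form an orthonormal basis. It follows that

$$
\mathbb P(Z_1=x,Z_2=y)=\pi(x)\pi(y)\sum_{l\le2}\lambda^lh_l(x)h_l(y),
$$

and that $\sum_{l\le2}h_l(x)h_l(y)=0$ for distinct atoms $x$ and $y$.

Let $x$ and $y$ be the smallest and largest atoms. Then

$$
0\le\mathbb E[(Z_1-x)(y-Z_1)Z_1^2]=-3-xy .
$$

Consequently,

$$
\frac{\mathbb P(Z_1=x,Z_2=y)}{\pi(x)\pi(y)}=(1-\lambda)(1+\lambda+\lambda xy)\le(1-\lambda)(1-2\lambda)<0 ,
$$

which is impossible. This completes the proof of (iii). $\square$
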